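# ON THE ADVERSARIAL STABILITY OF INNER-PRODUCT KERNELS OF HIGH DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liao and Couillet describe the spectrum of the kernel matrix $\mathbf K=\{f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)/\sqrt p\}$ of a large dimensional mixture by three parameters of $f$, so that the sign function is equivalent to a cubic polynomial. We ask whether equivalent kernels are equally stable when an adversary may move each data point by a distance $r$. They are not. For Gaussian mixtures we find the worst-case change of $\mathbf K$, up to constants, for arbitrarily rough $f$. It vanishes with $r$ if and only if $f$ has a square-integrable weak derivative. If $f$ has jumps, moves of length $p^{-1/4}$ suffice to plant any clustering, and we determine the exact set of matrices that the adversary can produce. For stable kernels, the worst-case change in the score of a given partition depends on a fourth parameter, which the cubic minimizes in its equivalence class.

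***Index Terms*—** Adversarial perturbations, high dimensional statistics, kernel methods, quantization, random matrix theory.

## 1. INTRODUCTION

When the number $n$ of data and their dimension $p$ are comparable, very different kernel functions give kernel matrices with the same spectrum. It is then tempting to use the cheapest function of each equivalence class.

For pure noise, the limiting eigenvalue distribution of $\mathbf K$ was found in [2, 3] and its extreme eigenvalues were studied in [4, 5]. Recent norm bounds cover general kernels [6] and geometric graphs [7]. For a two-class mixture, Liao and Couillet [1] reduce the role of $f$ to two Hermite coefficients $a_1,a_2$ and a variance $\nu$, and illustrate this with the sign function and a matching cubic. Such equivalences have motivated binary, sparse and quantized kernels [8, 9].

These results concern typical samples. They do not say whether equivalent kernels remain equivalent in a small neighborhood of a typical sample. In this article an adversary, who sees the data, moves each point by at most $r$. For scale, the points have norm about $\sqrt p$ and the class means are at distance $O(1)$. One might expect the bounded sign function to be safer than a cubic. We prove the opposite.

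- The largest change of $\mathbf K$ in operator norm has order $\sqrt n\,\Psi_f(r/\sqrt n)$, for a one-dimensional transport modulus $\Psi_f$ (Theorem 1).
- For kernels with jumps the critical radius is $p^{-1/4}$. At this scale the reachable matrices fill an explicit convex set (Theorem 2).
- For stable kernels, the largest change in the score of a given partition has an exact limit, which increases with $\mathbb E f'(\xi)^2$, $\xi\sim\mathcal N(0,1)$ (Theorem 3).

The closest works on perturbed kernel matrices treat independent noise [10] or arbitrary outliers [11]. We know of no earlier worst-case result for the present model. The modulus $\Psi_f$ comes from distributionally robust optimization. There the quadratic penalization used below and the worst case for an indicator are known [12], as is the role of $\mathbb Ef'^2$ for smooth $f$ [13]. Our adversary is more constrained, since it moves $n$ points and cannot choose the $n(n-1)/2$ inner products separately. The attack in Theorem 3 is a gradient attack in the spirit of [14].

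*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $\xi\sim\mathcal N(0,1)$ has density $\phi$. Constants $C$ may depend on $f$ and on the model, and "w.h.p." means on an event of probability tending to one. For a set $S$ of indices, $\mathbf P_S$ is the coordinate projection and $\mathbf X_S$ is the submatrix of columns in $S$. We often use that $|M_{ij}|\le N_{ij}$ implies $\|\mathbf M\|\le\|\mathbf N\|$, and the Schur test: $\|\mathbf N\|^2$ is at most the largest row sum times the largest column sum.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ have independent columns, with $\mathbf x_i=\boldsymbol\mu_a+\mathbf C_a^{1/2}\mathbf z_i$ if $i$ is in class $a\in\{1,2\}$. The classes are deterministic, $\mathbf z_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $\mathbf C_a=\mathbf I_p+\mathbf E_a$. We keep the growth rates of [1].

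**Assumption 1.** As $n\to\infty$, $p/n\to c\in(0,\infty)$, $\|\boldsymbol\mu_a\|=O(1)$, $\|\mathbf E_a\|=O(p^{-1/4})$ and $|\operatorname{tr}\mathbf E_a|=O(\sqrt p)$.

**Assumption 2.** $f=f_0+f_1$, where $f_0$ is a bounded Borel function of compact support and $f_1$ is $C^2$ with derivatives of polynomial growth. Moreover $\nu=\operatorname{Var}f(\xi)>0$.

This covers polynomials, the sign function and the kernels of [8, 9]. We write $a_k$ for the coefficients of $f$ in the orthonormal Hermite basis. Set

$$\xi_{ij}=\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p,\qquad \mathbf K=\{1_{i\ne j}f(\xi_{ij})/\sqrt p\}_{i,j=1}^n .$$

Let $\mathcal D_r$ be the set of matrices $\boldsymbol\Delta=[\boldsymbol\delta_1,\dots,\boldsymbol\delta_n]$ with all $\|\boldsymbol\delta_i\|\le r$, where $r=O(1)$. Let $\mathbf K_{\boldsymbol\Delta}$ be the kernel matrix of $\mathbf X+\boldsymbol\Delta$, and define

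$$D_f(r)=\sup_{\boldsymbol\Delta\in\mathcal D_r}\|\mathbf K_{\boldsymbol\Delta}-\mathbf K\| .$$

### 2.2. The geometry of the sample

**Lemma 1.** *Let $L=\{1,\dots,\lfloor\min(n,p)/4\rfloor\}$. W.h.p.,*

$$\|\mathbf X\|\le C\sqrt p,\qquad \mathbf X_L^{\mathsf T}\mathbf X_L\succeq \tfrac p9\mathbf I,\qquad \max_{|N|\le p^{0.9}}\big\|\tfrac1p\mathbf X_N^{\mathsf T}\mathbf X_N-\mathbf I\big\|=o(1).$$

*Proof.* The singular values of a standard Gaussian $p\times m$ matrix lie within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [15]. The covariances change any submatrix of $[\mathbf z_1,\dots,\mathbf z_n]$ by $O(p^{1/4})$ in norm, and the means change $m$ columns by $O(\sqrt m)$. This gives the first claim. It also gives the second, after projecting out $\boldsymbol\mu_1,\boldsymbol\mu_2$. For the third, take $t=p^{0.46}$ and a union bound. □

A perturbation shifts $\mathbf x_i^{\mathsf T}\mathbf x_j$ by $b_{ij}+b_{ji}$, where by Lemma 1

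$$b_{ij}=\boldsymbol\delta_i^{\mathsf T}(\mathbf x_j+\boldsymbol\delta_j/2),\qquad \sum_j b_{ij}^2\le Cpr^2. \tag{1}$$

Call $\mathbf x_i$ *typical* if $|\boldsymbol\mu_a^{\mathsf T}\mathbf x_i|\le\log n$ and $|\mathbf x_i^{\mathsf T}\mathbf C_a\mathbf x_i/p-1|\le \log n/\sqrt n$ for $a=1,2$. This fails with probability smaller than any power of $n$. Given a typical $\mathbf x_i$, the $\xi_{ij}$, $j\neq i$, are independent Gaussians. Their densities are bounded, and equal $(1+o(1))\phi$ on $[-\log n,\log n]$. Hence, for any deterministic Borel $0\le g\le B$, possibly depending on $n$, the Chernoff bound gives

$$\max_i\sum_{j\ne i}g(\xi_{ij})\le C\Big(n\int g+B\log n\Big) \tag{2}$$

with probability $1-O(n^{-2})$. Likewise, w.h.p. all $|\xi_{ij}|$, $i\ne j$, are at most $\log n$, and the left side of (2) is $O(n)$ for a fixed $g$ of polynomial growth.

The pairs whose inner product is near a given level form a pseudorandom graph.

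**Lemma 2.** *Fix $\tau\in\mathbb R$. For an interval $I$ let $\mathbf A^{\tau,I}=\{1_{i\ne j}1[\tau\sqrt p-\mathbf x_i^{\mathsf T}\mathbf x_j\in I]\}$. For fixed bounded $I$,*

$$\frac{\mathbf A^{\tau,I}}{\sqrt p}-\frac{\phi(\tau)|I|}{p}\mathbf 1\mathbf 1^{\mathsf T}\to0$$

*in probability in the Schatten 6-norm. In operator norm, the convergence is uniform over $I\subset[-h,h]$ for each fixed $h$.*

*Proof.* Let $q=\phi(\tau)|I|/\sqrt p>0$. Reveal any six points one at a time. Outside an event of probability $o(n^{-10})$, the variables $\xi_{ij}$ linking the new point to the earlier ones are conditionally Gaussian with mean $o(1)$ and covariance $\mathbf I+o(1)$. So any $e\le 6$ given edges among these points are all present with probability $(1+o(1))q^e$.

Expand $\mathbb E\operatorname{tr}(\mathbf A^{\tau,I}-q\mathbf 1\mathbf 1^{\mathsf T}+q\mathbf I)^6$ over closed walks. On walks with six distinct vertices the leading terms cancel, leaving $n^6o(q^6)=o(n^3)$. Walks with $v\le5$ vertices and $e$ distinct edges contribute $O(n^vq^e)$. This is $O(n^{5/2})$, since $e\ge v-1$ always and $e\ge5$ if $v=5$. The first claim follows. The second follows by cutting $[-h,h]$ into short intervals and using entrywise domination. □

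We also need a spectral form of the weak regularity lemma of Frieze and Kannan [16].

**Lemma 3.** *For all $\varepsilon,\kappa\in(0,1)$ and $C_0>0$ there is $\eta>0$ such that the following holds for large $n$. Let $\mathbf M$ be symmetric, with $\operatorname{tr}\mathbf M^6\le C_0$ and $\|\mathbf P_S\mathbf M\|\le\varepsilon$ whenever $|S|\le\kappa n$. Then some partition into blocks of size at least $\eta n$ satisfies $\|\mathbf M-\boldsymbol\Pi\mathbf M\boldsymbol\Pi\|\le6\varepsilon$, where $\boldsymbol\Pi$ averages over blocks.*

*Proof.* At most $k=C_0\varepsilon^{-6}$ eigenvalues exceed $\varepsilon$ in modulus. At most $\kappa n/3$ indices carry an entry of modulus above $\sqrt{3k/(\kappa n)}$ in one of their unit eigenvectors. Include these indices in a block $S$ of size $\lceil\kappa n/3\rceil$. Partition the other indices by rounding their eigenvector entries to multiples of $\gamma/\sqrt n$. The number of cells is bounded. So, for small $\eta$, we can merge the cells smaller than $\eta n$ into $S$ and keep $|S|\le\kappa n$. Then $\|(\mathbf I-\boldsymbol\Pi)\mathbf M\|\le2\varepsilon+C_0^{1/6}\gamma\sqrt k\le3\varepsilon$ for small $\gamma$, which gives the claim. □

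## 3. MAIN RESULTS

### 3.1. Arbitrary kernels

Define

$$\Psi_f(\epsilon)=\sup\big\{\mathbb E|f(\xi+t)-f(\xi)|:\ |t|\le1,\ \mathbb Et^2\le\epsilon^2\big\},$$

where the random variable $t$ may depend on $\xi$ and on extra randomness.

**Theorem 1** (Worst-case change)**.** *Under Assumptions 1–2 there is $C$ such that, for every sequence $r=r_n\in(0,1]$, w.h.p.*

$$C^{-1}\sqrt n\,\Psi_f(r/\sqrt n)-n^{-1/4}\le D_f(r)\le C\sqrt n\,\Psi_f(r/\sqrt n)+n^{-1/4}.$$

*Proof.* Put $\epsilon=r/\sqrt n$. Since $\nu>0$, some $\chi\in C_c^\infty$ has $\int f\chi'\ne0$. Integrating $f(\cdot+\epsilon)-f$ against $\chi$ shows that $\Psi_f(\epsilon)\ge\epsilon/C$. Since also $\Psi_{f_1}(\epsilon)\le C\epsilon$, we have $\Psi_0:=\Psi_{f_0}(\epsilon)\le C\Psi_f(\epsilon)$.

*Upper bound.* Suppose a kernel $F$ satisfies

$$|F(x+t)-F(x)|\le g(x)+|t|w(x) \tag{3}$$

for all $x$ and all shifts $t$ allowed by (1), which are bounded. Write $w_{ij}=1_{i\neq j}w(\xi_{ij})$. For unit vectors $\mathbf u,\mathbf v$,

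$$\sum_{i,j}|u_iv_jb_{ij}|w_{ij}\le\Big(\sum_{i,j} u_i^2b_{ij}^2\Big)^{1/2}\Big(\sum_{i,j} v_j^2w_{ij}^2\Big)^{1/2}.$$

With (1) and the Schur test, this gives

$$D_F(r)\le\frac1{\sqrt p}\max_i\sum_{j\ne i}g(\xi_{ij})+\frac{Cr}{\sqrt p}\max_i\Big(\sum_{j}w_{ij}^2\Big)^{1/2}. \tag{4}$$

For $f_1$ take $g=0$ and $w$ of polynomial growth. Then $D_{f_1}(r)\le Cr\le C\sqrt n\,\Psi_f(\epsilon)$.

For $f_0$, set $\lambda=1+2\|f_0\|_\infty+\Psi_0/\epsilon^2$ and

$$g(x)=\sup_y\{|f_0(y)-f_0(x)|-\lambda(y-x)^2\}.$$

Only $|y-x|<1$ matters, so $0\le g\le C$ and $g$ is supported in a fixed compact set. The supremum may be restricted to a countable dense subset of the graph of $f_0$. Hence $g$ is Borel and has measurable near-maximizers.

Every shift $|t|\le1$ satisfies $\mathbb E|f_0(\xi+t)-f_0(\xi)|\le\Psi_0\max(1,\mathbb Et^2/\epsilon^2)$, as one sees by applying it only with probability $\min(1,\epsilon^2/\mathbb Et^2)$. Therefore $\mathbb Eg(\xi)\le\Psi_0$ and $\int g\le C\Psi_0$.

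Consider the Lipschitz envelopes

$$F^\pm(x)=\pm\sup_y\{\pm f_0(y)-2\lambda(y-x)^2\}.$$

Let $F^+$ be differentiable at $x$, and let $y_*$ be a limit point of a maximizing sequence. Then $(F^{+})'(x)=4\lambda(y_*-x)$. Also $F^+(x)\ge f_0(x)$ forces $\lambda(y_*-x)^2\le g(x)$. Arguing in the same way for $F^-$,

$$f_0-g\le F^-\le f_0\le F^+\le f_0+g,\qquad |(F^\pm)'|\le4\sqrt{\lambda g}\ \text{ a.e.} \tag{5}$$

Thus (3) holds for $f_0$, with $w$ the uncentered maximal function of $4\sqrt{\lambda g}$. We have $w^2\le C\lambda$, and $\int w^2\le C\lambda\Psi_0$ by the Hardy–Littlewood theorem. Now (2) and (4) give

$$D_{f_0}(r)\le C\frac{n\Psi_0+\log n}{\sqrt n}+C\sqrt{\lambda\epsilon^2(n\Psi_0+\log n)}\le C\sqrt n\,\Psi_f(\epsilon)+\frac{C\log n}{\sqrt n}.$$

*Lower bound.* Write $\Psi=\Psi_f(\epsilon)$. We may assume $n\Psi\ge n^{1/4}$. Choose an admissible $t$ whose gain $G=f(\xi+t)-f(\xi)$ has $\mathbb E|G|\ge0.9\Psi$. Replacing $f$ by $-f$ if needed, $\mathbb EG^+\ge0.45\Psi$. Reset $t$ to zero when $|\xi|>\log n$ or $G<\Psi t^2/(5\epsilon^2)$. For large $n$ we then have

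$$\mathbb EG\ge\Psi/5,\qquad 0\le G\le\log^Cn,\qquad t^2\le5\epsilon^2G/\Psi .$$

For $i\notin L$ and $j\in L$, draw $(t_{ij},G_{ij})$ independently from the law of $(t,G)$ given $\xi=\xi_{ij}$. By the Chernoff bound given $\mathbf x_i$, w.h.p. every row has $\sum_jG_{ij}\ge\eta n\Psi$, for a constant $0<\eta\le1/90$. Each gain is $o(n\Psi)$, so we can cancel some shifts to bring every row sum into $[\eta n\Psi,2\eta n\Psi]$. Then $\mathbf t_i=(t_{ij})_{j\in L}$ satisfies $\|\mathbf t_i\|^2\le10\eta r^2\le r^2/9$.

Leave the points of $L$ in place, and for $i\notin L$ put $\boldsymbol\delta_i=\sqrt p\,\mathbf X_L(\mathbf X_L^{\mathsf T}\mathbf X_L)^{-1}\mathbf t_i$. By Lemma 1, $\|\boldsymbol\delta_i\|\le r$. For $j\in L$ the variable $\xi_{ij}$ moves by exactly $t_{ij}$. Testing the block $L^c\times L$ on constant vectors gives $\|\mathbf K_{\boldsymbol\Delta}-\mathbf K\|\ge\sqrt n\,\Psi/C$. □

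Call $f$ *stable* if it is locally absolutely continuous and

$$\nu':=\mathbb Ef'(\xi)^2=\sum_kka_k^2<\infty .$$

**Corollary 1.** *If $f$ is stable, then $r/C-n^{-1/4}\le D_f(r)\le Cr+n^{-1/4}$ w.h.p. Otherwise $D_f(r_n)\to\infty$ in probability for some $r_n\to0$.*

*Proof.* Stability means $f_0\in H^1(\mathbb R)$. In that case (3) holds for $f_0$ with $g=0$ and $w$ the maximal function of $f_0'$, so $\Psi_f(\epsilon)\le C\epsilon$.

Conversely, suppose $\Psi_f(\epsilon)\le C\epsilon$ along a sequence $\epsilon\to0$. Along it, $\lambda\le C/\epsilon$ and $\int g\le C\epsilon$. By (5), the $F^\pm$ are bounded in $H^1$ and $F^+-F^-\to0$ in $L^1$. By equicontinuity this convergence is uniform, so $f_0\in H^1$. Every unstable $f$ therefore has $\Psi_f(\epsilon)/\epsilon\to\infty$, and Theorem 1 concludes. □

As an example, take $f(x)=\operatorname{sign}(x)|x|^\alpha$ with $0\le\alpha<1/2$, and put $h=\epsilon^{2/3}$. Inequality (3) holds with $g=Ch^\alpha1_{[-h,h]}$ and $w=C\max(|x|,h)^{\alpha-1}$. Shifting $[-h,0]$ by $h$ gives a matching lower bound, so $\Psi_f(\epsilon)\asymp\epsilon^{2(1+\alpha)/3}$. The change of $\mathbf K$ thus reaches order one at $r\asymp p^{-(1-2\alpha)/(4+4\alpha)}$.

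### 3.2. Kernels with jumps

Suppose now that $f$ is a stable or constant function plus a finite sum $\sum_lJ_lH(\cdot-\tau_l)$. Here the $\tau_l$ are distinct, $J_l\neq0$, and $H$ is the unit step with any value in $[0,1]$ at zero. Put

$$\Gamma=\sum_l\phi(\tau_l)|J_l|^{3/2}>0 .$$

Let $\mathcal B_\rho$ be the convex set of symmetric matrices $\mathbf Q/p$ for which there exist $U_{ij}\ge0$ with

$$|Q_{ij}|^{3/2}\le\sqrt3\,\Gamma\,(U_{ij}+U_{ji}),\qquad \max_i\frac1p\sum_jU_{ij}^2\le\rho^2. \tag{6}$$

The number $U_{ij}$ measures the effort that point $i$ spends on the pair $(i,j)$.

**Theorem 2** (Reachable matrices)**.** *Let Assumptions 1–2 hold, with $f$ as above, and let $r=\rho p^{-1/4}$ for a fixed $\rho>0$. The Hausdorff distance, in operator norm, between $\{\mathbf K_{\boldsymbol\Delta}-\mathbf K:\boldsymbol\Delta\in\mathcal D_r\}$ and $\mathcal B_\rho$ tends to zero in probability. In particular, in probability,*

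$$D_f(\rho p^{-1/4})\to\theta:=\Big(\frac{12\,\Gamma^2\rho^2}{c^2}\Big)^{1/3},$$

*and all the matrices $\theta\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}/n$, $\boldsymbol\sigma\in\{\pm1\}^n$, are reachable up to a uniformly vanishing error.*

*Proof.* By Corollary 1 the stable part of $f$ contributes $o(1)$, so we discard it. Below, $o(1)$ terms tend to zero in probability, uniformly in $\boldsymbol\Delta$ and $\mathbf Q$. Fix $\varepsilon\in(0,1)$ and write $\phi_l=\phi(\tau_l)$.

*Step 1: only pairs near a jump matter.* Attach each pair $i\ne j$ to the level $\tau_l\sqrt p$ nearest to $\mathbf x_i^{\mathsf T}\mathbf x_j$, and put $d_{ij}=\tau_l\sqrt p-\mathbf x_i^{\mathsf T}\mathbf x_j$. Almost surely $d_{ij}\neq0$. By (1), inner products move by $O(p^{1/4})$, so no other level can be reached. The entry $(i,j)$ changes only if $|d_{ij}|\le|b_{ij}|+|b_{ji}|$. Its change has the sign of $J_ld_{ij}$ and modulus at most $|J_l|/\sqrt p$, with equality if the level is strictly crossed.

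By (2) at dyadic scales, w.h.p. each row has at most $Cu\sqrt p$ pairs with $|d_{ij}|\le u$, for every $u\ge1$. So Lemma 1 applies to $N_i=\{j\ne i:|d_{ij}|\le p^{1/3}\}$, which contains all changed entries of row $i$. As $\|\boldsymbol\Delta\|=o(\sqrt p)$, it gives

$$\sum_{j\in N_i}b_{ij}^2\le(\rho^2+o(1))\sqrt p. \tag{7}$$

The indicator matrix of $\{j\in N_i,\ u<|d_{ij}|\le2u,\ |b_{ij}|\ge u/2\}$ has row sums at most $C\sqrt p/u^2$ and column sums at most $Cu\sqrt p$. Its norm is therefore at most $C\sqrt{p/u}$. Summing over $u=h,2h,4h,\dots$ gives, for $h\ge1$,

$$\big\|\{(\mathbf K_{\boldsymbol\Delta}-\mathbf K)_{ij}1[|d_{ij}|>h]\}\big\|\le C/\sqrt h. \tag{8}$$

*Step 2: every reachable matrix is close to $\mathcal B_\rho$.* Choose $h$ so that (8) is at most $\varepsilon$. Let $\mathbf M$ be the restriction of $\mathbf K_{\boldsymbol\Delta}-\mathbf K$ to the pairs with $|d_{ij}|\le h$. It is dominated entrywise by $C\sum_l\mathbf A^{\tau_l,[-h,h]}/\sqrt p$. Lemma 2 thus gives $\operatorname{tr}\mathbf M^6\le C_h$ and $\|\mathbf P_S\mathbf M\|\le C_h\sqrt{|S|/n}+o(1)$. Lemma 3 provides blocks $V_\alpha$ such that $\mathbf Q/p:=\boldsymbol\Pi\mathbf M\boldsymbol\Pi$ is within $6\varepsilon$ of $\mathbf M$.

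Fix two blocks, possibly equal, and put $m=|V_\alpha||V_\beta|/\sqrt p$. Let $\mathcal F_l$ be the set of ordered pairs in $V_\alpha\times V_\beta$, attached to level $l$, at which $M_{ij}Q_{\alpha\beta}>0$. Define $h_l$ by $|\mathcal F_l|=m\phi_lh_l$. By Hölder's inequality,

$$|Q_{\alpha\beta}|\le\sum_l|J_l|\phi_lh_l\le\Gamma^{2/3}\Big(\sum_l\phi_lh_l^3\Big)^{1/3}. \tag{9}$$

All pairs of $\mathcal F_l$ lie on the same side of their level. By Lemma 2, at most $m(\phi_lu+o(1))$ of them have $|d_{ij}|\le u$, uniformly in $u\le h$. Hence $h_l\le h+o(1)$ and

$$\frac1m\sum_{\mathcal F_l}d_{ij}^2\ge\int_0^{h_l}2u\,\phi_l(h_l-u)\,du-o(1)=\frac{\phi_lh_l^3}3-o(1). \tag{10}$$

Define $U_{\alpha\beta}\ge0$ by $U_{\alpha\beta}^2=m^{-1}\sum_{i\in V_\alpha}\sum_{j\in V_\beta\cap N_i}b_{ij}^2$. On the sets $\mathcal F_l$ we have $|d_{ij}|\le|b_{ij}|+|b_{ji}|$. So (9), (10) and Minkowski's inequality give

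$$|Q_{\alpha\beta}|^{3/2}\le\sqrt3\,\Gamma(U_{\alpha\beta}+U_{\beta\alpha})+o(1).$$

By (7), $p^{-1}\sum_\beta|V_\beta|U_{\alpha\beta}^2\le\rho^2+o(1)$. Thus $\mathbf Q/p\in(1+o(1))\mathcal B_\rho$, and $\mathbf K_{\boldsymbol\Delta}-\mathbf K$ is within $7\varepsilon+o(1)$ of $\mathcal B_\rho$.

*Step 3: construction of an attack.* Let $\mathbf Q/p\in\mathcal B_\rho$. From (6),

$$\sum_{i,j}|Q_{ij}|^3\le12\,\Gamma^2\rho^2np. \tag{11}$$

Hölder's inequality gives $\|\mathbf P_S\mathbf Q/p\|_F\le C(|S|/n)^{1/6}$ for all $S$, so Lemma 3 applies. Averaging $\mathbf Q$ and $\mathbf U$ over blocks preserves (6), by Jensen's inequality. We then multiply $\mathbf Q$ by $1-\varepsilon$. At a cost $O(\varepsilon)$, we may therefore assume that $\mathbf Q$ and $\mathbf U$ are constant on blocks of size at least $\eta n$, have entries bounded by some $C_\eta$, and satisfy

$$|Q_{\alpha\beta}|^3\le3(1-\varepsilon)^3\Gamma^2(U_{\alpha\beta}+U_{\beta\alpha})^2 .$$

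*Select* a pair in $V_\alpha\times V_\beta$ attached to level $l$ if

$$J_ld_{ij}Q_{\alpha\beta}>0\quad\text{and}\quad|d_{ij}|\le h^l_{\alpha\beta}:=|Q_{\alpha\beta}||J_l|^{1/2}/\Gamma .$$

Let $\mathbf M^0$ equal $\operatorname{sign}(Q_{\alpha\beta})|J_l|/\sqrt p$ on selected pairs and zero elsewhere. Since $\sum_l|J_l|\phi_lh^l_{\alpha\beta}=|Q_{\alpha\beta}|$, Lemma 2 applied to each pair of blocks gives $\|\mathbf M^0-\mathbf Q/p\|=o(1)$.

Fix a small margin $\gamma>0$. Put $T_{ij}=0$ on unselected pairs, and define

$$T_{ij}=\frac{U_{\alpha\beta}}{U_{\alpha\beta}+U_{\beta\alpha}}\,(d_{ij}+\gamma\operatorname{sign}d_{ij})\ \text{ on selected pairs},\qquad \boldsymbol\delta_i=\frac1p\sum_jT_{ij}\mathbf x_j .$$

Apply the matrices of Lemma 2 to the indicator vector of $V_\beta$. For a bounded interval $I$, all but $o(n)$ rows have $\phi_l|I||V_\beta|/\sqrt p+o(\sqrt p)$ indices $j\in V_\beta$ attached to level $l$ with $d_{ij}\in I$. Also $\sum_l\phi_l(h^l_{\alpha\beta})^3=|Q_{\alpha\beta}|^3/\Gamma^2$. Riemann sums then show that, outside a set $\mathcal E$ of $o(n)$ rows,

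$$\frac1{\sqrt p}\sum_jT_{ij}^2\le\frac{(1-\varepsilon)^3}p\sum_\beta|V_\beta|U_{\alpha\beta}^2+C_\eta\gamma+o(1)\le(1-\varepsilon)\rho^2$$

if $\gamma$ is small enough. Reset the rows of $\mathbf T$ in $\mathcal E$ to zero. Row $i$ of $\mathbf T$ is supported in $N_i$, so Lemma 1 gives $\|\boldsymbol\delta_i\|^2\le(1+o(1))\sum_jT_{ij}^2/p\le r^2$. Thus $\boldsymbol\Delta\in\mathcal D_r$.

*Step 4: the side effects are small.* Put $e_{ij}=b_{ij}-T_{ij}$. Lemma 1 and $|\boldsymbol\delta_i^{\mathsf T}\boldsymbol\delta_j|\le r^2$ give $\sum_{j\in N_i}e_{ij}^2=o(\sqrt p)$, uniformly in $i$.

For $i,j\notin\mathcal E$, the sum $T_{ij}+T_{ji}$ takes a selected pair past its level by $\gamma$, and is zero on other pairs. Take $h\ge1$ larger than all $h^l_{\alpha\beta}$. The entries of $\mathbf K_{\boldsymbol\Delta}-\mathbf K-\mathbf M^0$ are $O(p^{-1/2})$ and vanish outside four families of pairs.

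1. Pairs with $|d_{ij}|>h$ contribute at most $C/\sqrt h$ in norm, by (8).
2. Pairs with $|d_{ij}|\le\gamma$ contribute at most $C\gamma+o(1)$, by Lemma 2.
3. Pairs with $|d_{ij}|\le h$ that meet $\mathcal E$ contribute $o(1)$, by Lemma 2.
4. Pairs with $|d_{ij}|\le h$ and $|e_{ij}|\ge\gamma/2$, and their transposes, contribute $o(1)$ by the Schur test. Indeed the former number $o(\sqrt p)$ in each row and at most $Ch\sqrt p$ in each column.

For $h$ large and $\gamma$ small, we obtain $\|\mathbf K_{\boldsymbol\Delta}-\mathbf K-\mathbf Q/p\|\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the Hausdorff distance tends to zero.

Finally, (11) and Hölder's inequality give $\|\mathbf Q/p\|\le\|\mathbf Q/p\|_F\le\theta_n:=(12\Gamma^2\rho^2n^2/p^2)^{1/3}$ on $\mathcal B_\rho$. The choice $U_{ij}=\rho\sqrt{p/n}$ shows that $\theta_n\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}/n\in\mathcal B_\rho$, and $\theta_n\to\theta$. □

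The convergence is uniform, so the target matrix may depend on the data. Among all features of $f$, only $\Gamma$ matters at this scale.

### 3.3. Stable kernels

To compare stable kernels exactly, we use the score $\boldsymbol\sigma^{\mathsf T}\mathbf K\boldsymbol\sigma/n$ of a balanced partition $\boldsymbol\sigma$. This is the objective that spectral clustering relaxes.

**Theorem 3** (The fourth parameter)**.** *Let Assumptions 1–2 hold with $f$ stable, and fix $r>0$. Let $\boldsymbol\sigma\in\{\pm1\}^n$ be deterministic with $\sum_i\sigma_i=o(n)$, and put $\mathbf u=\mathbf X\boldsymbol\sigma/\sqrt{np}$. Then, up to an error that vanishes in probability,*

$$\sup_{\boldsymbol\Delta\in\mathcal D_r}\frac{|\boldsymbol\sigma^{\mathsf T}(\mathbf K_{\boldsymbol\Delta}-\mathbf K)\boldsymbol\sigma|}n=\max_{\alpha^2+\beta^2\le r^2}\Big\{\frac{|a_1|}c\alpha^2+\frac2{\sqrt c}\Big(|a_1|\,\|\mathbf u\|\,\alpha+\sqrt{\nu'-a_1^2}\,\beta\Big)\Big\}. \tag{12}$$

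*Proof.* We may assume $a_1\ge0$. Put $s^2=\nu'-a_1^2$, and suppose first that $f_0=0$. Define

$$B_{ij}=1_{i\ne j}f'(\xi_{ij})-a_1,\qquad \mathbf h_i=\frac1{\sqrt{np}}\sum_j\sigma_jB_{ij}\mathbf x_j .$$

The $\xi_{ij}$ along a four-cycle are asymptotically independent standard Gaussians with bounded moments, and $\mathbb Ef'(\xi)=a_1$. So $\mathbb E\operatorname{tr}\mathbf B^4=o(n^4)$, which gives

$$\|\mathbf B\|=o(n),\qquad\|[\mathbf h_1,\dots,\mathbf h_n]\|=o(\sqrt n). \tag{13}$$

Given a typical $\mathbf x_i$, the vectors $\mathbf y_j=B_{ij}\mathbf x_j$, $j\ne i$, are independent. Their covariances have bounded norm, $\mathbb E\|\mathbf y_j\|^2=(s^2+o(1))p$ and $\mathbb E\|\mathbf y_j\|^4=O(p^2)$. By Gaussian integration by parts, each $\mathbb E\mathbf y_j$ is within $o(1)$ of $\mathbb E[f''(\xi)]\mathbf x_i/\sqrt p$. Since $\boldsymbol\sigma$ is balanced, $\|\mathbb E\mathbf h_i\|=o(1)$. The variable $\|\mathbf h_i-\mathbb E\mathbf h_i\|^2$ has mean $s^2+o(1)$ and variance $O(1/n)$. Hence

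$$\frac1n\sum_i\big|\|\mathbf h_i\|^2-s^2\big|=o(1). \tag{14}$$

Write $\mathbf v_i=\sigma_i\boldsymbol\delta_i$ and $\bar{\mathbf v}=\frac1n\sum_i\mathbf v_i$. Expand $f$ to first order at each $\xi_{ij}$. By (1), the remainder changes the score by $O(\log^Cn/\sqrt p)$. The term $\sum_{i,j}B_{ij}\mathbf v_i^{\mathsf T}\mathbf v_j/(np)$ is at most $r^2\|\mathbf B\|/p=o(1)$ in modulus. So, uniformly on $\mathcal D_r$, the score changes by

$$\frac{a_1}c\|\bar{\mathbf v}\|^2+\frac2{\sqrt c}\Big(a_1\mathbf u^{\mathsf T}\bar{\mathbf v}+\frac1n\sum_i\mathbf h_i^{\mathsf T}\mathbf v_i\Big)+o(1). \tag{15}$$

Put $\alpha=\|\bar{\mathbf v}\|$ and $\beta^2=\frac1n\sum_i\|\mathbf v_i-\bar{\mathbf v}\|^2$, so that $\alpha^2+\beta^2\le r^2$. By (13), $\frac1n\sum_i\mathbf h_i\to0$. The Cauchy–Schwarz inequality and (14) then give the upper bound in (12).

For the lower bound take $\mathbf v_i=\alpha\mathbf u/\|\mathbf u\|+\beta\mathbf h_i/s$, omitting the second term if $s=0$. By (13), $\frac1n\sum_i(\mathbf u^{\mathsf T}\mathbf h_i)^2\to0$. With (14), this shows that projecting the $\mathbf v_i$ onto the ball of radius $r$ moves them by $o(1)$ in mean square. The value of (15) is then the expression in braces in (12), up to $o(1)$.

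For general $f_0\in H^1$, absorb a mollification of $f_0$ into $f_1$. The remainder $e$ has $\|e'\|_{L^2}$ as small as we wish, and satisfies (3) with $g=0$ and $w$ the maximal function of $e'$. By (1), it contributes at most $Cr(n^{-2}\sum_{i,j}w_{ij}^2)^{1/2}$ to the change of score. This is $O(\|e'\|_{L^2})$ in probability, by Markov's inequality. The right side of (12) is continuous in $(a_1,\nu')$, which completes the proof. □

For fixed $a_1$, the right side of (12) is strictly increasing in $\nu'$, since the maximizer has $\beta>0$ when $\nu'>a_1^2$. Moreover,

$$\nu'=\sum_kka_k^2\ge a_1^2+2a_2^2+3(\nu-a_1^2-a_2^2),$$

with equality exactly for polynomials of degree at most three. Among stable kernels with given $(a_1,a_2,\nu)$, the cubic representatives of [1] are therefore the only minimizers of (12), at every radius.

## 4. APPLICATION TO SPECTRAL CLUSTERING

We return to the two kernels compared in [1]. For $f=\operatorname{sign}$ we have $\Gamma^2=4/\pi$ and $\theta=(48\rho^2/(\pi c^2))^{1/3}$. Since $a_2=0$, the informative matrix $\tilde{\mathbf K}_I$ of [1] has entries $a_1(\boldsymbol\mu_a^{\mathsf T}\boldsymbol\mu_b+\boldsymbol\mu_a^{\mathsf T}\mathbf z_j+\boldsymbol\mu_b^{\mathsf T}\mathbf z_i)/p$, for $i$ in class $a$ and $j$ in class $b$.

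**Corollary 2.** *Let $f=\operatorname{sign}$ and $\varepsilon>0$. There is $\rho$ such that, for $r=\rho p^{-1/4}$ and large $n$, the following hold with probability at least $1-\varepsilon$.*

1. *Some $\boldsymbol\Delta\in\mathcal D_r$ satisfies $\|\mathbf K_{\boldsymbol\Delta}-(\mathbf K-\tilde{\mathbf K}_I)\|\le\varepsilon$.*
2. *For every $\boldsymbol\sigma\in\{\pm1\}^n$, some $\boldsymbol\Delta\in\mathcal D_r$ makes the top unit eigenvector $\hat{\mathbf v}$ of $\mathbf K_{\boldsymbol\Delta}$ satisfy $(\hat{\mathbf v}^{\mathsf T}\boldsymbol\sigma)^2/n\ge1-\varepsilon$.*
3. *Every $\boldsymbol\Delta\in\mathcal D_r$ changes the matrix of the equivalent cubic kernel by $O(p^{-1/4})$ in operator norm.*

*Proof.* For the first item, apply Theorem 2 with $U_{ij}=C(1+|\boldsymbol\mu_1^{\mathsf T}\mathbf z_j|+|\boldsymbol\mu_2^{\mathsf T}\mathbf z_j|)^{3/2}$ in (6). The third item is Corollary 1.

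For the second, plant $\theta\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}/n$. Comparing the Rayleigh quotients of $\hat{\mathbf v}$ and $\boldsymbol\sigma$ gives $(\hat{\mathbf v}^{\mathsf T}\boldsymbol\sigma)^2/n\ge1-2\|\mathbf K\|/\theta-o(1)$. It remains to show that $\|\mathbf K\|$ is bounded in probability.

We use the following inequality [17]. If a Gaussian vector $\mathbf g$ has covariance $\boldsymbol\Sigma\preceq q\operatorname{diag}\boldsymbol\Sigma$, then $\mathbb E\prod_iF_i(g_i)\le\prod_i(\mathbb EF_i(g_i)^q)^{1/q}$ for nonnegative measurable $F_i$.

The matrix $\mathbf K$ is the average of $4\mathbf P_S\mathbf K\mathbf P_{S^c}$ over all subsets $S$. Condition on $\mathbf X_S$, with typical columns and norm at most $C\sqrt p$. The vectors $(\operatorname{sign}\xi_{ij})_{i\in S}$, $j\notin S$, are then independent. Their means have norm at most $C\max_a\|\mathbf X_S^{\mathsf T}\boldsymbol\mu_a\|/\sqrt p=O(1)$. By the above inequality with $q=O(1)$ and Hoeffding's lemma, they are $O(1)$-sub-Gaussian after centering. A net argument bounds the conditional mean of $\|\mathbf P_S\mathbf K\mathbf P_{S^c}\|$ by $C$. Hence $\mathbb E[\|\mathbf K\|1_{\mathcal G}]\le C$, where $\mathcal G$ is the event that all points are typical and $\|\mathbf X\|\le C\sqrt p$. Since $\mathcal G$ holds w.h.p., the claim follows. □

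To indicate the sizes involved, we evaluate the limiting formulas (no simulation is involved) at the parameters of [1, Fig. 2]: $n=2\,048$, $p=8\,192$ and $\|\boldsymbol\mu_a\|=3$. The rank-one class term of $\tilde{\mathbf K}_I$ has norm $9a_1/c\approx1.80$. By Theorem 2, a false partition of the same strength can be planted in the sign kernel with $r\approx0.26$, on points of norm about $90$. At that radius, (12) limits the change in the cubic score of a balanced partition orthogonal to the classes to about $0.35$.

## 5. CONCLUDING REMARKS

The parameters $(a_1,a_2,\nu)$ do not control the behavior of $\mathbf K$ near a typical sample. That behavior is governed by $\Psi_f$, and more precisely by $\nu'$ for stable kernels and by $\Gamma$ for kernels with jumps. There is no conflict with [1], since our perturbations depend on the noise. By Corollary 1, every nonconstant kernel in our class that takes finitely many values is unstable, so a better choice of quantization levels cannot remove the effect.

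Two limitations remain. First, for stable kernels the exact constant is obtained for the score of a fixed partition, while the operator norm is determined only up to constants. Second, the data are Gaussian. For discrete data an inner product may sit exactly on a jump, and the critical radius may then differ.
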